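\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NL}{\mathcal{N}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\prefix}{\!\upharpoonright\!}

\title{Smooth Bases Have the Same Normal Numbers\\ Exactly When They Have a Common Iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separator enumerator $f$ names a dense set of reals by finite words. It determines a class of $f$-normal numbers, defined through finite-state compression of names. Pulari showed that an invertible finite-state relabeling of the base-$k$ enumerator leaves this class unchanged. We prove a converse for smooth numeration systems. A \emph{smooth base} is a $C^\infty$ map $G$ of the line with $G'>1$, $G(0)=0$ and $G(y+1)=G(y)+k$ for an integer $k\ge2$. It defines an enumerator in the same way as multiplication by $k$ does.

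We show that two smooth bases have the same normal numbers if and only if they have a common iterate. This extends Schmidt's theorem on integer bases, and it proves for this class a conjecture of Schweiger that is false for general digit expansions. If $G$ is not smoothly conjugate to multiplication by $k$, then a $C^\infty$ map with positive derivative sends $G$-normal numbers to normal numbers of a smooth base $F$ if and only if it is a finite-state conversion between the two systems. Part of the method applies to all expansions with finitely many increasing, contracting $C^\infty$ branches. If such an expansion is not smoothly conjugate to a piecewise affine one, then for each integer base it has a normal number that is not normal in that base.
\end{abstract}

\section{Introduction}

Finite-state dimension~\cite{Dai2004} measures how far a sequence can be compressed by finite automata. The sequences of dimension $1$ are the normal ones~\cite{Bourke2005}. Mayordomo~\cite{Mayordomo2025} extended the notion to arbitrary naming schemes for real numbers, which she called separator enumerators. Each enumerator $f$ has a dimension $\dim^f_{\mathrm{FS}}$ and a class of $f$-normal numbers. Calvert et al.~\cite{Calvert2025} studied the numbers that are normal for all effective enumerators at once.

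Pulari~\cite{Pulari2026} proved that $f$-normality cannot be read off from the best approximations that $f$ provides. He also found a sufficient condition for it to behave classically. If the names of $f$ are converted into base-$k$ names by an invertible Mealy machine, then the $f$-normal numbers are the numbers normal in base $k$. He asked how far this correspondence extends beyond such \emph{finite-state coherent} enumerators. We study whether a condition of this kind is necessary:
\medskip
\par\noindent\emph{If two numeration systems have the same normal numbers, must a finite automaton convert the names of one into the names of the other?}
\medskip

For integer bases the answer is yes. By Schmidt's theorem~\cite{Schmidt1960} (see also Cassels~\cite{Cassels1959}), two bases have the same normal numbers exactly when they have a common power. Schweiger~\cite{Schweiger1969} conjectured in 1969 that two digit expansions have the same normal numbers exactly when the maps generating them have a common iterate; see Vandehey~\cite{Vandehey2014} for the history. Kraaikamp and Nakada~\cite{KN2001} disproved the conjecture in this generality.

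We prove Schweiger's conjecture for \emph{smooth bases}. These are the lifts of the orientation-preserving $C^\infty$ expanding maps of the circle that fix $0$, such as $G(y)=2y+\frac1{10}\sin 2\pi y$. Two smooth bases $F$ and $G$ have the same normal numbers if and only if $F^m=G^n$ for some $m,n\ge1$ (Theorem~\ref{thm:main}). The main step concerns a \emph{nonlinear} base $G$, one that is not smoothly conjugate to an integer base. For such $G$, a $C^\infty$ map with positive derivative sends all $G$-normal numbers to $F$-normal numbers if and only if it is a finite-state conversion. This happens exactly when the two degrees have a common power and the map acts on digit strings as $s\mapsto ps+q$ with $p,q$ rational (Theorem~\ref{thm:conversion}). Rational operations are known to preserve normality and finite-state dimension in an integer base~\cite{Wall1949,DLN2007}. In a nonlinear base, no other smooth change of coordinates preserves normality.

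We also treat R\'enyi's expansions~\cite{Renyi1957} with finitely many increasing, contracting $C^\infty$ branches, which need not fit together into a circle map. We give a criterion for a nonlinear expansion to have a normal number that is not normal for a second expansion (Theorem~\ref{thm:general}). The criterion always holds if the second expansion is an integer base (Corollary~\ref{cor:linear}). For this larger class we obtain a necessary condition for equality of normal numbers (Corollary~\ref{cor:tails}), but not a full classification.

Earlier work separates two notions of normality by showing that almost every point of a Cantor-type measure for one system is normal for the other. This is the approach of Cassels and Schmidt, of Host~\cite{Host1995}, and of Hochman and Shmerkin~\cite{HS2015}; see Algom's survey~\cite{Algom2025}. These results produce numbers normal in an integer or Pisot base, and Hochman and Shmerkin point out that their method depends on the linearity of that base. For continued fractions, normal points in the Cantor set were obtained by Simmons and Weiss~\cite{SW2019} through homogeneous dynamics. Akiyama, Kaneko and Kim~\cite{AKK2020} compare the normal numbers of piecewise linear maps, Manai~\cite{Manai2026} studies the maps that preserve normality in integer bases, and Tong~\cite{Tong2026} determines the common invariant measures of generic pairs of expanding circle maps.

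For smooth bases the almost-everywhere statement is false. If $G$ agrees with $3y$ on $[0,\frac13]\cup[\frac23,1]$ but not in between, then $G$ has no common iterate with $3y$, and yet no point of the Cantor set is $G$-normal. We therefore construct individual numbers. Nonlinearity turns one pair of close, unequal states of the conversion into exponentially many separated states. We then fix a typical continuation of the $G$-name first and choose among these states afterwards, so as to bias the $F$-name. The principle that entropy can be spent to bias digits goes back to Rauzy's theorem on translations~\cite{Rauzy1976}.

Section~\ref{sec:prelim} introduces the enumerators and identifies their normal numbers with equidistributed orbits. Section~\ref{sec:general} gives the construction for general smooth expansions. Section~\ref{sec:bases} proves the two theorems on smooth bases.

\section{Preliminaries}
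\label{sec:prelim}

Let $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. We write $\val(w)$ for the integer with base-$k$ numeral $w$, and $\omega\prefix n$ for the first $n$ letters of $\omega$. Bars denote the length of a word or the Lebesgue measure of a set. \emph{Smooth} means $C^\infty$. A finite-state transducer is a deterministic finite automaton that prints a word on each transition.

\begin{definition}[$f$-normality \cite{Mayordomo2025}]
A \emph{separator enumerator} is a map $f:\Sigma^*\to[0,1)$ with dense image. Put
\[
\dim^f_{\mathrm{FS}}(y)=\inf_A\ \liminf_{\delta\to0^+}\frac{\min\{|\pi|:\ |f(A(\pi))-y|<\delta\}}{\log_k(1/\delta)},
\]
where $A$ ranges over finite-state transducers on $\Sigma$. The number $y$ is \emph{$f$-normal} if this equals $1$.
\end{definition}

The enumerators we study come from repeated subdivision of the interval.

\begin{definition}[Smooth expansion]
A \emph{smooth expansion} $T$ consists of smooth maps $\psi_d:[0,1]\to[0,1]$, $d\in\Sigma$, with $0<\psi_d'<1$, whose images tile $[0,1]$ from left to right. We put
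\[
\psi_w=\psi_{w_1}\circ\dots\circ\psi_{w_n},\qquad J_w=\psi_w([0,1]),\qquad f_T(w)=\psi_w(0).
\]
The expansion is \emph{linear} if some smooth diffeomorphism $L$ of $[0,1]$ makes every $L\psi_dL^{-1}$ affine. Otherwise it is \emph{nonlinear}.
\end{definition}

The intervals $J_w$ are the \emph{cylinders}. We identify $[0,1)$ with $\R/\Z$, and write $T$ also for the map equal to $\psi_d^{-1}$ on $\psi_d([0,1))$. The \emph{name} of $y$ is the sequence of branches visited by its orbit.

The \emph{nonlinearity} $\NL g=g''/g'$ satisfies $\NL(g\circ\psi)=(\NL g\circ\psi)\psi'+\NL\psi$. For $\eta_w=\NL\psi_w$ this gives
\begin{equation}\label{eq:chain}
\eta_{vw}=(\eta_v\circ\psi_w)\,\psi_w'+\eta_w .
\end{equation}
We use the following standard facts; see~\cite{Renyi1957,Bowen1975}. The functions $\eta_w$ and their derivatives of each order are bounded uniformly in $w$. In particular $\psi_w'\asymp|J_w|$ (\emph{bounded distortion}). There is a unique absolutely continuous $T$-invariant probability $m_T$. It is ergodic and has a continuous positive density. A shift-invariant measure $\nu$ on $\Sigma^\infty$ has entropy $H(\nu)\le\chi(\nu):=\int\log T'\,d\nu$, with equality exactly for the measure coding $m_T$.

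A real number is \emph{$T$-normal} if its orbit modulo $1$ is equidistributed for $m_T$. Equivalently, every limit of its empirical measures is absolutely continuous. This agrees with $f_T$-normality, by the usual block-coding argument; compare~\cite{Doty2006,LNP2021} for integer bases.

\begin{proposition}\label{prop:equi}
For a smooth expansion $T$, a number $y\in[0,1)$ is $f_T$-normal if and only if it is $T$-normal.
\end{proposition}

\begin{proof}
Let $\omega$ be the name of $y$, and let $V$ be the set of limits of its empirical measures on $\Sigma^\infty$. It suffices to prove that $\dim^{f_T}_{\mathrm{FS}}(y)=\inf_{\nu\in V}H(\nu)/\chi(\nu)$. Write $H_L(\nu)$ for the entropy of $\nu$ on blocks of length $L$. Along times $n$ at which the empirical measures tend to $\nu$, we have $\log(1/|J_{\omega\prefix n}|)=(\chi(\nu)+o(1))n$.

For the upper bound, pass to a subsequence of these times along which the distribution of consecutive $L$-blocks converges for each of the $L$ offsets. By concavity, one limit has entropy at most $H_L(\nu)$. It admits a prefix code on all of $\Sigma^L$ with mean length at most $H_L(\nu)/\log k+2$. The decoder is a transducer, so the dimension is at most $(H_L(\nu)+2\log k)/(L\chi(\nu))$. Let $L\to\infty$.

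For the lower bound, fix $A$ and $L$. For nonconstant $u\in\Sigma^L$, let $\lambda(u)$ be the least length of an input whose output from some state contains $u$, capped at $L$. Put $\lambda(u)=0$ for constant $u$. At most $C_Ak^j$ blocks have $\lambda(u)=j$, so $\sum_uk^{-\lambda(u)}\le C_A(L+1)$.

Suppose $|f_T(w)-y|<\delta$ with $w=A(\pi)$. If $\omega\ne w0^\infty$, let $p$ be their longest common prefix and $d$ the next letter of $\omega$. An endpoint of $J_{pd}$ is within $\delta$ of $y$. Hence $\omega$ continues after $pd$ with a constant run until its cylinder is shorter than $C\delta$. Let $n$ be largest with $|J_{\omega\prefix n}|\ge C\delta$. Whether or not $\omega=w0^\infty$, all but $O(L)$ of the $L$-blocks of $\omega\prefix n$ are constant or occur in $w$ at the same position. Consecutive blocks of $w$ come from segments of $\pi$ that overlap in at most one letter. Averaging over offsets gives
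\[
|\pi|\ge\frac1L\sum_{i=0}^{n-L}\bigl(\lambda(\omega_{i+1}\cdots\omega_{i+L})-1\bigr)-O(L).
\]
Along a subsequence on which the empirical measures tend to $\nu$, Gibbs' inequality yields $|\pi|\log k\ge(n/L)(H_L(\nu)-O_A(\log L)-o(1))$. Now use $H_L(\nu)\ge LH(\nu)$ and let $L\to\infty$.
\end{proof}

Smooth bases are the expansions whose branches fit together on the circle.

\begin{definition}[Smooth base]
A \emph{smooth base} of degree $k$ is a smooth map $G:\R\to\R$ with $G'>1$, $G(0)=0$ and $G(y+1)=G(y)+k$. We identify it with the expansion $\psi_d(y)=G^{-1}(y+d)$.
\end{definition}

Thus $f_G(w)=G^{-|w|}(\val(w))$. The \emph{digit coordinate} $\theta_G$ is the unique increasing homeomorphism of $\R$ with
\[
G(\theta_G(s))=\theta_G(ks),\qquad\theta_G(s+1)=\theta_G(s)+1 .
\]
It sends the number with base-$k$ expansion $\omega$ to the number with $G$-name $\omega$.

\begin{lemma}\label{lem:linear}
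If a smooth base $G$ is linear, then $\theta_G$ is a smooth diffeomorphism of $[0,1]$. If $\theta_G^{-1}$ is smooth with positive derivative on some interval, then $G$ is linear.
\end{lemma}

\begin{proof}
Let $L$ be increasing and conjugate $G$ to a piecewise affine map with slopes $s_0,\dots,s_{k-1}$. Continuity of $G'$ at the division points gives $s_d/s_{d-1}=L'(0)/L'(1)$ for each $d\ge1$. Also $s_0=G'(0)=G'(1)=s_{k-1}$. So all slopes equal $k$, and $L=\theta_G^{-1}$. The second claim follows from $\theta_G^{-1}=k^{|w|}\,\theta_G^{-1}\circ\psi_w-\val(w)$, with $J_w$ inside the given interval modulo $1$.
\end{proof}

\section{Separating the normal numbers of two smooth expansions}
\label{sec:general}

Throughout this section $T$ is a nonlinear smooth expansion and $S$ is any smooth expansion. Words and the symbols $\psi_w,J_w,\eta_w$ refer to $T$. We apply $S$ to real numbers modulo $1$, and regard integer translates of $S$-cylinders as $S$-cylinders. Positive constants $c,C$ may change from line to line. They depend only on $S$ and $T$ unless a subscript says otherwise. A \emph{random word} of length $n$ equals $w$ with probability $|J_w|$.

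\subsection{Preliminary lemmas}

We first fix a supply of nearly normal words. List the nonempty words $u_1,u_2,\dots$ by length, let $\#_u(w)$ count the occurrences of $u$ in $w$, and put
\[
\disc(w)=\sum_{i\ge1}2^{-i}\,\bigl|\#_{u_i}(w)-m_T(J_{u_i})\,|w|\bigr| .
\]
Then $\disc(w)\le|w|$ and $\disc(vw)\le\disc(v)+\disc(w)+2$. A sequence $\omega$ names a $T$-normal number exactly when $\disc(\omega\prefix n)=o(n)$. By the ergodic theorem and Egorov's theorem, this holds uniformly for the names of the points of a set $Y\subset[0,1)$ with $|Y|\ge\frac12$.

A word is \emph{$q$-regular} if it is a concatenation of at most $q$ pieces, each a single letter or a prefix of the name of a point of $Y$. Prefixes of $q$-regular words are $q$-regular, and for fixed $q$ these words satisfy $\disc(w)=o(|w|)$. Hence an infinite concatenation of $q$-regular words whose lengths tend to infinity names a $T$-normal number.

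\begin{lemma}\label{lem:sublevel}
Let $|u''|\le B$ on $[0,1]$, where $B\ge1$, and let $0<\sigma\le1$. The set where $|u|\le\rho$ and $|u'|\ge\sigma$ has measure at most $CB\rho/\sigma^2$.
\end{lemma}

\begin{proof}
Cut $[0,1]$ into $\lceil2B/\sigma\rceil$ equal intervals. On each one that meets the set we have $|u'|\ge\sigma/2$, so it contributes at most $4\rho/\sigma$.
\end{proof}

In this section nonlinearity enters only through the next lemma. Estimates of this type come from Dolgopyat's method; see~\cite{AGY2006,SS2024}.

\begin{lemma}\label{lem:spread}
There is $\gamma\in(0,1]$ with the following property. Let $v$ be any word, let $0<\sigma\le1$, and let $w,\bar w$ be independent random words of length $n$.
\begin{enumerate}
\item For all $y$ and $a$, $\ \Prob(|\eta_{vw}(y)-a|\le\sigma)\le C(\sigma^\gamma+e^{-\gamma n})$.
\item For an independent uniform $y$, $\ \Prob(|\log\psi_{vw}'(y)-\log\psi_{v\bar w}'(y)|\le\sigma^3)\le C(\sigma^\gamma+e^{-\gamma n})$.
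\end{enumerate}
\end{lemma}

\begin{proof}
For a left-infinite word $\xi$, let $\eta_\xi$ be the limit of $\eta_w$ over its suffixes $w$. By~\eqref{eq:chain} it exists, is smooth, and depends continuously on $\xi$. The set of $y$ at which $\eta_\xi(y)$ is independent of $\xi$ is closed, and every $\psi_d$ maps it into itself. So it is empty or all of $[0,1]$. In the second case a solution of $\NL L=\eta_\xi$ satisfies $\NL(L\circ\psi_d)=\NL L$ for all $d$, and $T$ is linear. Hence the set is empty.

By compactness there are $\sigma_0>0$ and $n_0$ such that, for all $y$ and $a$, some word $z$ of length $n_0$ satisfies $|\eta_{vz}(y)-a|>\sigma_0$ for every $v$. Let $\varrho$ be the density of $m_T$ and put $p_w(y)=\varrho(\psi_wy)\psi_w'(y)/\varrho(y)$. These weights are comparable to $|J_w|$, sum to $1$ over words of a given length, and satisfy $p_{wz}(y)=p_w(\psi_zy)p_z(y)$. Define
\[
Q_n(\sigma)=\sup_{v,y,a}\ \sum\bigl\{p_w(y):\ |w|=n,\ |\eta_{vw}(y)-a|\le\sigma\bigr\}.
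\]
If $\sigma\le\sigma_0$, one choice of the last $n_0$ letters contributes nothing. For the others we use~\eqref{eq:chain}, and obtain $Q_{n+n_0}(\sigma)\le(1-c)\,Q_n(C\sigma)$. Iteration proves (1).

The function $\log\psi_{vw}'-\log\psi_{v\bar w}'$ has derivative $\eta_{vw}-\eta_{v\bar w}$ and bounded second derivative. So (2) follows from (1) and Lemma~\ref{lem:sublevel}.
\end{proof}

Put $C_0=1+\sup_w\|\eta_w\|_\infty$. If $g$ has bounded nonlinearity, then $|\NL(g\circ\psi_w)|\le C_0$ for all long words $w$. Call a smooth map $g:[0,1]\to(0,1)$ \emph{balanced} if $1/C_1\le g'\le C_1$ and $|g''|\le C_1$. The constant $C_1$ is fixed by the next lemma.

\begin{lemma}\label{lem:clean}
There are constants $n_1$ and $C_1$ with the following property. Let $g$ be smooth on $[0,1]$, with $g'>0$, $|\NL g|\le C_0$ and image of length $r\le1$. Then there are a word $z$ of length $n_1$ and an $S$-cylinder $I\subset g([0,1])$ whose middle third contains $g(J_z)$. If $m$ is the generation of $I$, then $S^m\circ g\circ\psi_z$ is balanced. So is $S^m\circ\hat g\circ\psi_z$, for every smooth $\hat g$ with $|\NL\hat g|\le C_0$, $|\hat g-g|\le cr$ and $\frac12\le\hat g'/g'\le2$.
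\end{lemma}

\begin{proof}
The image of $g$ contains an $S$-cylinder $I$ with $|I|\asymp r$. Choose $J_z$ containing the preimage of its midpoint. If $n_1$ is large, all claims follow from bounded distortion.
\end{proof}

\subsection{Construction of the target set}

We build a small set that the $S$-orbit will be forced to visit too often. Let $N$ be a large integer and put $\ell=\log N$ and $R=\lceil\ell^7\rceil$. No constant $c$ or $C$ will depend on $N$. A \emph{cell} is an interval $[i/N,(i+1)/N)$ in $[0,1)$.

For $0<r\le1$, the \emph{$r$-cylinders} are the maximal $S$-cylinders of length at most $r$. They tile $[0,1]$ and have length at least $cr$. Let $S_r$ be the map equal to $S^m$ on each $r$-cylinder of generation $m$. A \emph{blow-up} is a map
\[
t\mapsto S_r\bigl(g(a+rt)\bigr),\qquad t\in[0,1],
\]
where $g$ is balanced and $[a,a+r]\subset[0,1]$. A blow-up has at most $C$ smooth pieces. On each piece its derivative lies in $[c,C]$ and its second derivative is bounded by $C$.

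\begin{lemma}\label{lem:target}
For large $N$ there is a union $W_0$ of at most $2N/\ell^2$ cells with the following property. For any $2R$ blow-ups, at most $N/\ell$ cell midpoints $t$ are such that the values at $t$ occupy at least $\ell^3$ cells and none of them is within $1/N$ of $W_0$.
\end{lemma}

\begin{proof}
At the cell midpoints, a blow-up is determined to within $1/N$ by the positions of its breakpoints among the midpoints and by $C\sqrt N$ of its values, rounded to within $1/(8N)$. This follows by linear interpolation. So there is a set of at most $\exp(C\ell\sqrt N)$ blow-ups that approximates every blow-up to within $1/N$ at all midpoints.

Put each cell into $W_0$ independently with probability $\ell^{-2}$. Fix $2R$ maps from the approximating set. Let $X$ be the fraction of midpoints at which their values occupy at least $\ell^3/3$ cells, all outside $W_0$. Its mean is at most $e^{-\ell/3}\le1/(2\ell)$. A blow-up sends at most $C$ midpoints into a given cell, so changing one cell changes $X$ by at most $CR/N$. The bounded differences inequality~\cite{McDiarmid1989} gives
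\[
\Prob(X>1/\ell)\le\exp\bigl(-cN/(\ell R)^2\bigr).
\]
There are at most $\exp(CR\ell\sqrt N)$ tuples. So with probability tending to $1$ we have $X\le1/\ell$ for all of them. With probability at least $\frac12$ the set $W_0$ also has the required size. Approximation gives the claim for arbitrary blow-ups.
\end{proof}

Let $W$ be the open $C_2/N$-neighborhood of $W_0\cup\{0\}$ in $\R/\Z$. Then $|W|\le C/\ell^2$. We choose the constant $C_2$ so that, for balanced $g$,
\begin{equation}\label{eq:thick}
\operatorname{dist}\bigl(S_r(g(y)),W_0\bigr)\le1/N\ \text{ and }\ |y'-y|\le2r/N\quad\Longrightarrow\quad S_r(g(y'))\in W .
\end{equation}
The point $0$ takes care of the case where $g(y)$ and $g(y')$ lie in different $r$-cylinders.

The \emph{score} of an interval $I$ is
\[
\score(I)=\#\{n\ge0:\ S^n(I)\subset W\}.
\]
Clearly $\score(I)\ge\score(S^mI)$ whenever $S^mI$ is an interval. Since $I$ contains a cylinder of comparable length, every $n$ counted here satisfies
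\begin{equation}\label{eq:time}
n\le C\bigl(1+\log^+(1/|I|)\bigr).
\end{equation}

The next lemma is the selection step. It shows that every well-spread family of maps has a member with a large score on a regular word.

\begin{lemma}\label{lem:select}
Let $0<\beta<1$, let $N$ be large in terms of $\beta$, and let $\rho$ be small in terms of $N$. Let $(g_i,\hat g_i)$ be pairs of balanced maps indexed by a finite probability space $E$. Suppose that, for independent $i,i'\in E$ and uniform $y$,
\[
\Prob\bigl(|g_i(y)-g_{i'}(y)|\le\rho\ \text{ and }\ |\hat g_i(y)-\hat g_{i'}(y)|\le\rho\bigr)\le\rho^\beta .
\]
Then there are $i\in E$, $g\in\{g_i,\hat g_i\}$ and a $C$-regular word $z$ such that
\[
|z|\le C\log(1/\rho)\qquad\text{and}\qquad\score(g(J_z))\ge\frac{\beta\log(1/\rho)}{40\,\ell}.
\]
\end{lemma}

\begin{proof}
Put $M=\lceil\log(1/\rho)/\ell\rceil+1$. To each $N$-adic interval $Q$ of generation $j\le M$ we assign a set $E_Q\subset E$ of positive mass, starting with $E_{[0,1)}=E$. These sets will be nested and will have the following property. At the midpoint of $Q$, the values of the $g_i$ with $i\in E_Q$ lie in an interval of length $CN^{-j}$, and so do those of the $\hat g_i$.

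\medskip\noindent\textbf{Step 1 (passing to a child).}
Suppose $E_Q$ is defined, with $j<M$, and put $r=N^{-j}$. Let $t$ be the midpoint of a child $Q'$ of $Q$. The \emph{label} of $i\in E_Q$ records the $r$-cylinders containing $g_i(t)$ and $\hat g_i(t)$, and the cells containing $S_r(g_i(t))$ and $S_r(\hat g_i(t))$. At most $C$ cylinders occur, so there are at most $CN^2$ labels. By bounded distortion, any set of indices with a common label has the property required of $E_{Q'}$, with a constant independent of $j$. Call $i$ a \emph{winner} if $S_r(g_i(t))$ or $S_r(\hat g_i(t))$ is within $1/N$ of $W_0$.

Draw $R$ indices independently from $E_Q$. If their labels are distinct, the $2R$ values occupy at least $c\sqrt R\ge\ell^3$ cells. So by Lemma~\ref{lem:target}, every sample contains a repeated label or a winner at all but a fraction $1/\ell$ of the children. By Markov's inequality, for all but a fraction $3/\ell$ of the children one of these two events has probability at least $\frac13$. We define $E_{Q'}$ by the first case that applies.
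\begin{itemize}
\item A repeated label has probability at least $\frac13$. Then some label has relative mass at least $1/(3R^2)$, and we keep its indices. The step is \emph{cheap}.
\item The sample contains a winner with probability at least $\frac13$. Then the winners have relative mass at least $1/(3R)$, and we keep the heaviest set of winners with a common label. The step is a \emph{win}.
\item Otherwise we keep the heaviest label. The step is \emph{exceptional}.
\end{itemize}
In the last two cases we keep relative mass at least $N^{-3}$.

\medskip\noindent\textbf{Step 2 (counting wins).}
For $y\in[0,1)$, let $E(y)$ be the set assigned to the interval of generation $M$ containing $y$, and let $\mu(y)$ be its mass. Any two indices in $E(y)$ satisfy the event in the hypothesis at $y$, because $CN^{-M}\le\rho$. Hence $\int\mu^2\le\rho^\beta$, and $\mu(y)\le\rho^{\beta/3}$ outside a set of measure $\rho^{\beta/3}$. The mean number of exceptional steps is at most $3M/\ell$. So this number is at most $\beta M/20$ outside a set of measure $60/(\beta\ell)$. Choose $y\in Y$ outside both sets.

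If $K$ of the steps leading to $y$ are not cheap, then
\[
(3R^2)^{-M}N^{-3K}\le\mu(y)\le N^{-\beta(M-2)/3}.
\]
Since $\log R=o(\ell)$ and $M$ is large, $K\ge\beta M/10$. So there are at least $\beta M/20$ wins. Fix $i\in E(y)$. One map $g\in\{g_i,\hat g_i\}$ accounts for at least half of them.

\medskip\noindent\textbf{Step 3 (choosing the word).}
Let $z_0$ be the shortest prefix of the name of $y$ with $|J_{z_0}|\le N^{-M}$. By Lemma~\ref{lem:clean}, adding $n_1$ letters gives a word $z$ such that $g(J_z)$ lies in the interior of an $S$-cylinder of length at most $N^{-(M-1)}$. For each $j<M$, the map $S_{N^{-j}}$ is therefore a single iterate of $S$ on $g(J_z)$. Different $j$ give different iterates. By~\eqref{eq:thick}, each win of $g$ contributes to $\score(g(J_z))$.
\end{proof}

\subsection{Close pairs of maps}

A single pair of maps that nearly touch already generates a well-spread family. From now on $N$ is large enough for Lemma~\ref{lem:select} to apply with the constant $\beta$ found in the next proof.

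\begin{proposition}\label{prop:contact}
Let $B\ge1$. Let $g,\hat g$ be smooth real functions on an interval $U\subset[0,1]$, with first derivatives in $[1/B,B]$ and second derivatives bounded by $B$. Put $\Delta=\hat g-g$, and suppose that
\[
|\Delta(y_0)|=\rho>0,\qquad|\Delta'(y_0)|\le\rho^{1/5},
\]
where $\rho$ is small in terms of $B$ and $N$. Let $v$ be the shortest prefix of the name of $y_0$ with $|J_v|\le\rho^{0.9}$, and suppose $J_v\subset U$. Then there is a $C$-regular word $w$ with $|vw|\asymp\log(1/\rho)$ and
\[
\max\bigl\{\score(g(J_{vw})),\ \score(\hat g(J_{vw}))\bigr\}\ge c\log(1/\rho)/\ell .
\]
The constants do not depend on $B$.
\end{proposition}

\begin{proof}
By Taylor's formula, on $J_v$ we have
\[
\Delta=\Delta(y_0)\bigl(1+O_B(\rho^{0.1})\bigr),\qquad g'=g'(y_0)\bigl(1+O_B(\rho^{0.9})\bigr),\qquad|\Delta'|\le2\rho^{1/5}.
\]
Choose $n=\lfloor c\log(1/\rho)\rfloor$, with $c$ so small that all cylinders of generation $n$ have length at least $\rho^{0.05}$. For each prefix $u_0$ of length $n-n_1$ of the name of a point of $Y$, apply Lemma~\ref{lem:clean} to $g\circ\psi_{vu_0}$ and $\hat g\circ\psi_{vu_0}$. This gives a $C$-regular extension $u$ of length $n$ and balanced maps
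\[
g_u=S^{m}\circ g\circ\psi_{vu},\qquad\hat g_u=S^{m}\circ\hat g\circ\psi_{vu},
\]
where $m$ depends on $u$. Let $E$ be the set of these words. A random word lies in $E$ with probability at least $c$, and we give $E$ the conditional distribution.

Both maps use the same branch of $S^m$, on a cylinder of length at least $c\rho^{0.95}/B$. The mean value theorem and bounded distortion give
\begin{equation}\label{eq:ratio}
\frac{\hat g_u(y)-g_u(y)}{g_u'(y)}=\frac{\Delta(y_0)}{g'(y_0)}\cdot\frac{1+O_B(\rho^{0.05})}{\psi_{vu}'(y)} .
\end{equation}
In particular $|\hat g_u-g_u|\ge c\rho^{0.1}/B$.

Let $u,\bar u\in E$ and $y$ be independent, and consider the event that $|g_u(y)-g_{\bar u}(y)|\le\rho$ and $|\hat g_u(y)-\hat g_{\bar u}(y)|\le\rho$. By Lemma~\ref{lem:sublevel}, the part of this event on which $|g_u'(y)-g_{\bar u}'(y)|\ge\rho^{1/3}$ has probability at most $C\rho^{1/3}$. On the remaining part, the left sides of~\eqref{eq:ratio} for $u$ and $\bar u$ have ratio $1+O_B(\rho^{1/3})$. Therefore
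\[
|\log\psi_{vu}'(y)-\log\psi_{v\bar u}'(y)|\le\rho^{0.03}.
\]
By Lemma~\ref{lem:spread}, this has probability at most $C(\rho^{0.01\gamma}+e^{-\gamma n})$. So the whole event has probability at most $\rho^\beta$, for some $\beta\in(0,1)$ depending only on $T$. Lemma~\ref{lem:select} provides $u\in E$ and a word $z$, and we take $w=uz$.
\end{proof}

The pigeonhole principle supplies close pairs, unless too many of them coincide exactly. Say that $x$ and $x'$ have the \emph{same $S$-tail} if $S^ix=S^jx'$ for some $i,j\ge0$. For $h:[0,1]\to\R$ put
\[
P_n(h)=\Prob\bigl(h(\psi_wy)\text{ and }h(\psi_{\bar w}y)\text{ have the same $S$-tail}\bigr),
\]
where $w,\bar w$ are independent random words of length $n$ and $y$ is uniform and independent of them.

\begin{lemma}\label{lem:pigeon}
Let $h$ be smooth with $h'>0$, and let $0<\alpha\le1$. Suppose $P_n(h)\le e^{-\alpha n}$ for infinitely many $n$. Then there are arbitrarily long $C$-regular words $w$ with $\score(h(J_w))\ge c\alpha|w|/\ell$.
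\end{lemma}

\begin{proof}
Take such an $n$, large, and put $\sigma=e^{-\alpha n/3}$. As in the last proof, Lemma~\ref{lem:clean} gives a set $E$ of $C$-regular words of length $n$, of probability at least $c$, and balanced maps $g_u=S^{m(u)}\circ h\circ\psi_u$ for $u\in E$. Choose $u,\bar u\in E$ and a uniform $y$ independently, and put $\Delta=g_{\bar u}-g_u$.

For each $y$, the points $(g_u(y),g_u'(y))$ lie in $C\sigma^{-2}$ squares of side $\sigma$. By Cauchy--Schwarz, with probability at least $c\sigma^2$ we have
\[
y\in Y,\qquad|\Delta(y)|\le\sigma,\qquad|\Delta'(y)|\le\sigma .
\]
The event $\Delta(y)=0$ has probability at most $CP_n(h)\le C\sigma^3$. Applying Lemma~\ref{lem:sublevel} to dyadic ranges of $|\Delta'|$ shows that the event $|\Delta(y)|<|\Delta'(y)|^5\le\sigma^5$ also has probability at most $C\sigma^3$. So there are $u,\bar u\in E$ and $y_0\in Y$ with $0<\rho:=|\Delta(y_0)|\le\sigma$ and $|\Delta'(y_0)|\le\rho^{1/5}$.

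Apply Proposition~\ref{prop:contact} to $g_u$ and $g_{\bar u}$, and put $u$ or $\bar u$ in front of the resulting word. The word obtained is $C$-regular, and its image under $h$ has score at least $c\log(1/\rho)/\ell$. Its length is at least $n$ and at most $n+C\log(1/\rho)\le(C/\alpha)\log(1/\rho)$.
\end{proof}

These words visit $W$ with frequency of order $1/\ell$, while $W$ has measure $O(1/\ell^2)$. Concatenating them gives the following criterion.

\begin{theorem}\label{thm:general}
Let $T$ be a nonlinear smooth expansion, let $S$ be a smooth expansion, and let $h:[0,1]\to\R$ be smooth with $h'>0$. Suppose there is $\alpha>0$ such that, for every word $v$,
\[
P_n(h\circ\psi_v)\le e^{-\alpha n}\quad\text{for infinitely many }n .
\]
Then there is a $T$-normal number $y$ such that $h(y)$ is not $S$-normal.
\end{theorem}

\begin{proof}
We may assume $\alpha\le1$. Let $v_0$ be the empty word. Given $v_j$, apply Lemma~\ref{lem:pigeon} to $h\circ\psi_{v_j}$ to get a word $w$ with $|w|>|v_j|$, and put $v_{j+1}=v_jw$. The limit of these words names a $T$-normal number $y$. We have $\score(h(J_{v_j}))\ge c\alpha|v_j|/\ell$. By~\eqref{eq:time}, for large $j$ the times counted are at most $C|v_j|$. So the $S$-orbit of $h(y)$ visits $W$ with upper frequency at least $c\alpha/\ell$. The set $W$ is a finite union of intervals with $m_S(W)\le C/\ell^2$. If $N$ was chosen large enough, $h(y)$ is not $S$-normal.
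\end{proof}

\begin{corollary}\label{cor:linear}
Let $T$ be a nonlinear smooth expansion and $S$ a linear one, for example an integer base. Then every subinterval of $[0,1]$ contains a number that is $f_T$-normal and not $f_S$-normal.
\end{corollary}

\begin{proof}
Let $L$ linearize $S$, and fix words $v,w,\bar w$ with $|w|=|\bar w|=n$. The set of $y$ for which $\psi_{vw}y$ and $\psi_{v\bar w}y$ have the same $S$-tail is covered by countably many sets $\{L\circ\psi_{vw}=A\circ L\circ\psi_{v\bar w}\}$ with $A$ affine, together with the points $0$ and $1$. At a non-isolated point of such a set all derivatives of the two sides agree, and hence so do their nonlinearities. Apart from countably many $y$, this forces $|\eta_w(y)-\eta_{\bar w}(y)|\le Ce^{-cn}$. Lemma~\ref{lem:spread} gives $P_n(\psi_v)\le Ce^{-cn}$ for every $v$. Apply Theorem~\ref{thm:general} to $h=\psi_u$, with $J_u$ inside the given interval, and use Proposition~\ref{prop:equi}.
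\end{proof}

\begin{corollary}\label{cor:tails}
Let $S$ and $T$ be smooth expansions with $T$ nonlinear, and suppose every $f_T$-normal number is $f_S$-normal. Then every subinterval of $[0,1]$ contains a set of positive measure of points $x$ for which some $x'\ne x$ has both the same $T$-tail and the same $S$-tail as $x$.
\end{corollary}

\begin{proof}
If this fails in $J_u$, then $P_n(\psi_{uv})=\sum_{|w|=n}|J_w|^2\le e^{-cn}$ for all $v$. Theorem~\ref{thm:general} then applies to $h=\psi_u$.
\end{proof}

\section{Finite-state conversions and the classification of smooth bases}
\label{sec:bases}

We now take $T$ and $S$ to be smooth bases $G$ and $F$, of degrees $k$ and $b$. Until Theorem~\ref{thm:main}, the base $G$ is nonlinear. We fix a smooth map $h:[0,1]\to\R$ with $h'>0$.

Theorem~\ref{thm:general} gives nothing when tails coincide often. For circle maps, however, each coincidence is described by an equation that makes sense on a larger interval. If it holds on part of that interval and fails elsewhere, its two sides have a contact of infinite order. Proposition~\ref{prop:contact} then applies again.

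\subsection{Finite-state conversions}

\begin{definition}[Finite-state conversion]
For a word $v$, the \emph{state} of $h$ after $v$ is the map
\[
h_v=F^n\circ h\circ\psi_v-e ,
\]
where $n\in\Z$ is least such that the image has length at least $1$, and $e\in\Z$ is chosen so that $h_v(0)\in[0,1)$. We call $h$ a \emph{finite-state conversion} from $G$ to $F$ if it has finitely many states.
\end{definition}

We have $(h_v)_w=h_{vw}$. In particular $h_{vd}=F^j\circ h_v\circ\psi_d-e$, where $j$ and $e$ are bounded nonnegative integers determined by $h_v$ and $d$. The states thus form a machine that reads a $G$-digit $d$, advances $j$ places in the $F$-name and adds $e$ there. As in Pulari's coherence condition the memory is finite, but we allow the machine to be asynchronous and to produce carries.

Let $\mathcal K$ be the set of all $C^\infty$ limits $g$ of maps $F^n\circ h\circ\psi_v-e$, with $n,e\in\Z$ and $v\in\Sigma^*$, such that
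\[
0\le g(0)\le1,\qquad1\le g(1)-g(0)\le\max F' .
\]
By the uniform bounds on nonlinearities and their derivatives, $\mathcal K$ is compact in $C^\infty[0,1]$, and its members have first derivative bounded away from $0$. It contains every state of $h$, and $g\in\mathcal K$ implies $g_w\in\mathcal K$.

The action of a map $g$ on digit strings is $\tilde g=\theta_F^{-1}\circ g\circ\theta_G$. Let $\mathcal A$ be the set of $g\in\mathcal K$ for which $\tilde g$ is affine. The next proof uses the familiar device of extracting a flow from maps close to the identity; compare Nakai~\cite{Nakai1994}.

\begin{lemma}\label{lem:discrete}
The set $\mathcal A$ is finite.
\end{lemma}

\begin{proof}
The set is compact. If it is infinite, choose $g_i\to g$ in $\mathcal A$ with $g_i\ne g$. On $[\frac14,\frac34]$, the maps $\varphi_i=g^{-1}\circ g_i$ have $C^1$ distance $\varepsilon_i\to0$ from the identity. Each $\theta_G^{-1}\varphi_i\theta_G$ is affine and is not the identity. Choose $y_i\in[\frac13,\frac23]$ with $\varphi_i(y_i)\ne y_i$, and put $r_i=(\varphi_i(y_i)-y_i)/\sqrt{\varepsilon_i}$. Then $r_i\to0$. In the coordinate $y=y_i+r_iu$, the map $\varphi_i$ becomes
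\[
u\mapsto u+\sqrt{\varepsilon_i}+O(\varepsilon_i),\qquad0\le u\le3 .
\]
So its $\lfloor t/\sqrt{\varepsilon_i}\rfloor$-th iterate tends to $u\mapsto u+t$ for $u,t\in[0,1]$.

Choose integers $n_i,e_i$ so that $u\mapsto G^{n_i}(y_i+r_iu)-e_i$ sends $0$ into $[0,1)$ and sends $[0,3]$ to an interval with length in $[1,\max G']$. By bounded distortion, a subsequence converges to a smooth diffeomorphism $P$ onto an interval. Put $\Psi=\theta_G^{-1}\circ P$. The iterates of $\varphi_i$, the map $G$ and integer translations are all affine in the digit coordinate. Passing to the limit gives
\[
\Psi(u+t)=p(t)\Psi(u)+q(t),\qquad u,t\in[0,1],
\]
with $p>0$ and $q$ continuous. Integrate in $t$ against a nonnegative smooth bump function supported in $(0,1)$. The left side becomes smooth in $u$, so $\Psi$ is smooth on $(0,1)$. It is strictly monotone, so its derivative is nonzero somewhere. Thus $\theta_G^{-1}=\Psi\circ P^{-1}$ is smooth with positive derivative on an interval. By Lemma~\ref{lem:linear} the base $G$ is linear, a contradiction.
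\end{proof}

\subsection{Conversions that are not affine on digits}

We show that every member of $\mathcal K\setminus\mathcal A$ has a large score on some nearly normal word.

\begin{lemma}\label{lem:profit}
Let $g\in\mathcal K\setminus\mathcal A$ and $\varepsilon>0$. There are arbitrarily long words $w$ such that every prefix of $w$ has discrepancy at most $\varepsilon|w|$ and $\score(g(J_w))\ge c_1|w|/\ell$. The constant $c_1>0$ depends only on $F$ and $G$.
\end{lemma}

\begin{proof}
For $a=j/k^m\in\Z[1/k]$, the map $\tau_a(y)=G^{-m}(G^m(y)+j)$ is a smooth diffeomorphism of $\R$. In the digit coordinate it is translation by $a$. Consider the functions
\begin{equation}\label{eq:relation}
\Delta=F^{i}\circ g\circ\tau_a-F^{i'}\circ g-e\qquad(i,i'\ge0,\ e\in\Z)
\end{equation}
on the interval $U_a=[0,1]\cap\tau_a^{-1}([0,1])$.

We claim that there is $a_0\in(0,1)$ such that none of them vanishes identically when $0<|a|<a_0$. Otherwise $\tilde g(s+a)=b^{i'-i}\tilde g(s)+e'$ holds for a sequence of nonzero $a\to0$, with $i,i',e'$ depending on $a$. Comparing $s=\frac13$ with $s=\frac23$ shows that $b^{i'-i}\to1$, so eventually $i=i'$. Then $\tilde g$ agrees with an affine function on the grid $|a|\Z\cap[0,1]$. Letting $a\to0$ shows that $\tilde g$ is affine, contrary to assumption.

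\medskip\noindent\textbf{Case 1: every function~\eqref{eq:relation} with $0<|a|<a_0$ has finitely many zeros.}
Fix a word $u$ with $k^{-|u|}<a_0$. For distinct words $w,\bar w$ of the same length, $\psi_{u\bar w}=\tau_a\circ\psi_{uw}$ with $0<|a|<a_0$. So $g(\psi_{uw}y)$ and $g(\psi_{u\bar w}y)$ have the same $F$-tail for only countably many $y$. Therefore $P_n(g\circ\psi_u)=\sum_{|w|=n}|J_w|^2\le e^{-cn}$. Apply Lemma~\ref{lem:pigeon} to $g\circ\psi_u$, and put $u$ in front of the words it gives.

\medskip\noindent\textbf{Case 2: one such function $\Delta$ has infinitely many zeros.}
All derivatives of $\Delta$ vanish at an accumulation point $p$ of its zeros. Since $\Delta\not\equiv0$, we may take $p$ in the closure of $\{\Delta\ne0\}$, by moving to an endpoint of an interval of zeros if necessary. Let $M=M(r)$ be the maximum of $|\Delta|$ on $U_a\cap[p-r,p+r]$. Then $M>0$, and $M=o(r^\nu)$ as $r\to0$ for every $\nu$.

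Fix an integer $\nu\ge2$. On an interval of length at least $t$, the interpolation inequality for derivatives reads
\[
\|\Delta'\|_\infty\le C_\nu\bigl(t^{-1}\|\Delta\|_\infty+t^{\nu-1}\|\Delta^{(\nu)}\|_\infty\bigr).
\]
For small $r$ we may take $t=M^{1/\nu}$. This gives $|\Delta'|\le C_{\nu,\Delta}M^{1-1/\nu}$ on $U_a\cap[p-r,p+r]$. Hence $U_a$ contains a cylinder $J_u$ of length at least $c_{\nu,\Delta}M^{1/\nu}$ on which
\[
M/2\le|\Delta|\le M\qquad\text{and}\qquad|\Delta'|\le|\Delta|^{1/5}.
\]
Choose $y_0\in\psi_u(Y)$ and put $\rho=|\Delta(y_0)|$. For small $r$ we have $|J_u|>\rho^{0.9}$ and $|u|\le(C/\nu)\log(1/\rho)$.

Apply Proposition~\ref{prop:contact} to the two fixed maps $F^{i'}\circ g+e$ and $F^i\circ g\circ\tau_a$. It gives a word $z$ of length comparable to $\log(1/\rho)$, consisting of $u$ followed by a $C$-regular word. One of the intervals $g(J_z)$ and $g(\tau_aJ_z)$ has score at least $c|z|/\ell$. Write $a=j/k^m$. Since $J_z\subset U_a$ and $|z|\ge m$, we have $\tau_aJ_z=J_{z'}$ for a word $z'$ that differs from $z$ only in its first $m$ letters. Every prefix of $z$ or $z'$ has discrepancy at most $(C/\nu+o(1))|z|$ as $r\to0$. Choose $\nu$ large and then $r$ small.
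\end{proof}

To repeat this step we must end at a state that is not too close to $\mathcal A$. Put
\[
\dev(g)=\max_{0\le s\le1}\left|\frac{\tilde g(s)-\tilde g(0)}{\tilde g(1)-\tilde g(0)}-s\right| .
\]
This function is continuous and vanishes on $\mathcal K$ exactly at $\mathcal A$. Since $\dev(g_w)=\dev(g\circ\psi_w)$, the map $g\mapsto\dev(g_w)$ is continuous too. Let $W^+$ be the open $1/N$-neighborhood of $W$, so that $|W^+|\le C/\ell^2$. Define $\score^+$ like $\score$, with $W^+$ in place of $W$. It also satisfies~\eqref{eq:time}.

\begin{lemma}\label{lem:return}
Let $N$ be large in terms of $h$. There is $\varepsilon_0>0$ such that, for every $g\in\mathcal K\setminus\mathcal A$ and every integer $j\ge1$, some word $w$ satisfies
\[
|w|\ge j,\qquad\disc(w)\le|w|/j,\qquad\score^+(g(J_w))\ge\frac{c_1|w|}{3\ell},\qquad\dev(g_w)>\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
Take a long word $z$ from Lemma~\ref{lem:profit}, with $\varepsilon$ small. For $0\le i\le|z|$ write $g_{z\prefix i}=F^{n_i}\circ g\circ\psi_{z\prefix i}-e_i$. Then $n_0\le0$ and $0\le n_{i+1}-n_i\le C_h$. Every time $n$ counted in $\score(g(J_z))$ is less than $n_{|z|}$. Assign it to the index $i$ with $n_i\le n<n_{i+1}$. Call an index $i<|z|$ \emph{near} if $\dev(g_{z\prefix i})\le\varepsilon_0$.

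Let $W'$ be the set of $y\in[0,1]$ such that $F^m(g_*(y))\in W^+$ modulo $1$ for some $g_*\in\mathcal A$ and some $0\le m\le C_h$. By Lemma~\ref{lem:discrete}, it is a finite union of intervals of total length at most $C_h/\ell^2$. By compactness, we can choose $\varepsilon_0$, depending only on $h$ and $N$, such that each member of $\mathcal K$ with $\dev\le\varepsilon_0$ is as close to $\mathcal A$ as we need. If $\mathcal A$ is empty, we choose it so that there is no such member.

Fix $y$ in the interior of $J_z$. If a counted time $n$ is assigned to a near index $i$, then
\[
F^{n-n_i}\bigl(g_{z\prefix i}(T^iy)\bigr)\equiv F^n(g(y))\in W\pmod 1,
\]
and so $T^iy\in W'$. Since $\disc(z)\le\varepsilon|z|$, at most $C_h|z|/\ell^2$ indices satisfy $T^iy\in W'$, provided $\varepsilon$ is small and $z$ is long. If $N$ is large, at least $c_1|z|/(2\ell)$ counted times are therefore assigned to indices that are not near.

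Let $i$ be the last index that is not near, and put $w=z\prefix i$. Then $\dev(g_w)>\varepsilon_0$, and at least $c_1|z|/(2\ell)$ counted times are less than $n_{i+1}$. In particular $i\ge c_h|z|/\ell$, so $|w|\ge j$ and $\disc(w)\le|w|/j$ for small $\varepsilon$ and long $z$. If a counted time satisfies $n\le n_i-C\ell$, then $F^n(g(J_w))$ has length less than $1/N$ and meets $W$ modulo $1$. So it lies in $W^+$. Hence $\score^+(g(J_w))\ge c_1|z|/(2\ell)-C_h\ell$, which is at least $c_1|w|/(3\ell)$ for long $z$.
\end{proof}

We can now characterize the smooth maps that preserve normality.

\begin{theorem}\label{thm:conversion}
Let $G$ and $F$ be smooth bases of degrees $k$ and $b$, with $G$ nonlinear. Let $h:[0,1]\to\R$ be smooth with $h'>0$. The following are equivalent.
\begin{enumerate}
\item The map $h$ sends every $G$-normal number to an $F$-normal number.
\item The map $h$ is a finite-state conversion from $G$ to $F$.
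\item The integers $k$ and $b$ have a common power, and $\theta_F^{-1}(h(\theta_G(s)))=ps+q$ for rational $p$ and $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (3) includes the statement that $\tilde h$ is affine. We show that (1) implies this statement, that it implies (2) and (3), and that (2) implies (1).

\medskip\noindent\textbf{Part 1: if $\tilde h$ is not affine, then (1) fails.}
The set $\mathcal K_1=\{g\in\mathcal K:\dev(g)\ge\varepsilon_0\}$ is compact and disjoint from $\mathcal A$. The initial state of $h$ is not in $\mathcal A$, so Lemma~\ref{lem:return} gives a word $v_0$ with $h_{v_0}\in\mathcal K_1$.

For a fixed word $w$, the conclusions of Lemma~\ref{lem:return} are open conditions on $g$, because $W^+$ is open and $F$ is continuous on the circle. So for each $j$ there is a \emph{finite} list $\mathcal L_j$ that contains a suitable word for every $g\in\mathcal K_1$. Starting from $v_0$, repeatedly append a word that suits the current state. The new state is again in $\mathcal K_1$. Use $\mathcal L_j$ until the total length exceeds $j$ times the greatest length in $\mathcal L_{j+1}$, and then move to $\mathcal L_{j+1}$.

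The appended words have lengths tending to infinity and relative discrepancies tending to $0$. Each is negligible compared with the length already written. So the limit names a $G$-normal number $y$.

Scores add along this construction. Indeed, if $g_w=F^n\circ g\circ\psi_w-e$ with $n\ge0$, then the times counted for $g(J_w)$ are less than $n$, and
\[
\score^+(g(J_{ww'}))\ge\score^+(g(J_w))+\score^+(g_w(J_{w'})).
\]
By~\eqref{eq:time}, the $F$-orbit of $h(y)$ visits $W^+$ with upper frequency at least $c/\ell$. Since $m_F(W^+)\le C/\ell^2$, the number $h(y)$ is not $F$-normal when $N$ is large.

\medskip\noindent\textbf{Part 2: if $\tilde h(s)=ps+q$, then (2) and (3) hold.}
All states lie in $\mathcal A$, so (2) follows from Lemma~\ref{lem:discrete}. In digit coordinates, the state after the word $v0^m$ is
\[
s\mapsto pb^{n}k^{-|v|-m}\,s+b^n\,\tilde h\bigl(\val(v)/k^{|v|}\bigr)-e ,
\]
where $n\to\infty$ with $m$. Two of these with different $n$ coincide. Comparing slopes shows that $k$ and $b$ have a common power. Comparing constant terms shows that $\tilde h(\val(v)/k^{|v|})$ is rational. Taking $v=0$ and $v=1$ shows that $p$ and $q$ are rational.

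\medskip\noindent\textbf{Part 3: (2) implies (1).}
Let $y$ be $G$-normal, with name $\omega$. Let $n_i$ be the exponent of $F$ in the state $h_{\omega\prefix i}$. The sequence $n_i$ is nondecreasing, has bounded gaps and grows at least linearly. For $n_i\le n<n_{i+1}$,
\[
F^n(h(y))\equiv F^{n-n_i}\bigl(h_{\omega\prefix i}(T^iy)\bigr)\pmod 1 .
\]
Only finitely many maps $F^{n-n_i}\circ h_{\omega\prefix i}$ occur. So the orbit of $h(y)$ visits each interval $I$ with upper frequency at most $C_h|I|$. All its limit measures are absolutely continuous, and $h(y)$ is $F$-normal.
\end{proof}

\subsection{Bases with the same normal numbers}

When both bases are linear we use three published results.
\begin{itemize}
\item Two integer bases with the same normal numbers have a common power~\cite{Schmidt1960}.
\item Let $\mu$ be a non-atomic self-similar measure on $\R$ whose defining maps have a common contraction ratio. If $H$ is $C^2$ with $H''>0$, then the Fourier transform of $H_*\mu$ is $O(|\xi|^{-\sigma})$ for some $\sigma>0$~\cite{MS2018}.
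\item Almost every point of a measure with such decay is normal in every integer base~\cite{DEL1963}.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $F$ and $G$ be smooth bases. The $f_F$-normal numbers and the $f_G$-normal numbers coincide if and only if $F^m=G^n$ for some $m,n\ge1$. If $G$ is nonlinear and there is no common iterate, then some $f_G$-normal number is not $f_F$-normal.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:equi} we may work with orbits. An orbit has only absolutely continuous limit measures under a map if and only if the same holds under an iterate of that map. So bases with a common iterate have the same normal numbers, as is known in greater generality~\cite{Schweiger1969,Vandehey2014}.

For the converse put $H=\theta_F^{-1}\circ\theta_G$. It fixes $0$ and $1$. It suffices to show that $H$ is affine on $[0,1]$ and that the degrees satisfy $b^m=k^n$ for some $m,n\ge1$. Indeed, then $\theta_F=\theta_G$, and hence $F^m=G^n$.

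Suppose $G$ is nonlinear and every $G$-normal number is $F$-normal. Both facts then follow from Theorem~\ref{thm:conversion} with $h$ the identity. This proves the last assertion. By symmetry, it also proves the first one whenever either base is nonlinear.

Suppose both bases are linear and have the same normal numbers. By Lemma~\ref{lem:linear}, $H$ is a smooth diffeomorphism of $[0,1]$, and $s$ is normal in base $k$ exactly when $H(s)$ is normal in base $b$. Assume $H''\ne0$ on some closed $k$-adic interval. Inside it, take the self-similar measure whose remaining base-$k$ digits consist of independent, equally likely blocks $00$ and $01$. No point of its support is normal in base $k$. By the last two results above, applied to a suitable extension of $\pm H$, the number $H(s)$ is almost surely normal in base $b$. This is a contradiction, so $H$ is the identity. Schmidt's theorem now shows that $k$ and $b$ have a common power.
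\end{proof}

\section{Discussion and open questions}
\label{sec:discussion}

Among smooth bases, the set of normal numbers determines the numeration system up to grouping digits into blocks. In a nonlinear base, finite memory is necessary as well as sufficient for a smooth change of coordinates to preserve normality.

Infinite smoothness is used in Case~2 of Lemma~\ref{lem:profit}. There we must approach a point of contact whose name may be far from normal. The cost is negligible only because the contact has infinite order. We do not know whether Theorem~\ref{thm:main} holds for bases of class $C^r$ with $2\le r<\infty$.

For general smooth expansions, a coincidence of tails can stop at the endpoint of a cylinder without producing a contact. Theorem~\ref{thm:general} shows that, when one expansion is nonlinear, equality of normal numbers forces many coincidences. Does it force a finite-state conversion? Finally, our construction produces individual numbers. When two smooth bases have no common iterate, does the set of numbers normal for exactly one of them have Hausdorff dimension $1$?

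\end{document}
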